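\documentclass[twoside,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Il}{I^{\alpha}_{-}}
\newcommand{\Ir}{I^{\alpha}_{+}}
\newcommand{\Dl}{{_{c}}D^{\alpha}_{-}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ws}{\overset{*}{\rightharpoonup}}

\begin{document}

\title{\Large\bf Existence of Minimizers for Caputo Variational Problems
with Linear Growth and a Monotone Recession Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
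\maketitle

\begin{abstract}
We minimize $\int_a^b L(t,u,\Il u,\Dl u,\dot u)\,dt$, $0<\alpha<1$,
for Lagrangians that are convex and grow only linearly in $\dot u$.
Besides regularity and coercivity, we assume that the recession function
of $L$ is strictly monotone in the Caputo derivative (in a cyclic sense
for systems). If this function is unbounded in the Caputo derivative
for every nonzero velocity, then an absolutely continuous minimizer exists,
in any dimension and for any endpoint data. For scalar problems with a free
right endpoint, and $L$ Lipschitz in $(u,\Il u)$ uniformly in the derivatives,
the recession function may be bounded. It then suffices that its derivative
in $w=\Dl u$ decays no faster than $|w|^{-1/\alpha}$.
The exponent $1/\alpha$ is sharp.
\end{abstract}

\noindent{\bf AMS Subject Classifications:} 26A33; 49J05; 49J45; 31C15.

\noindent{\bf Keywords:} Caputo derivative; existence of minimizers;
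linear growth; absolute continuity; Riesz potentials.

\section{Introduction}

Since Tonelli, existence theory in the calculus of variations has rested on
convexity and superlinear growth in the velocity. The fractional theory has
followed this pattern. Bourdin, Odzijewicz and Torres \cite{BOT} proved that
\begin{equation}
\label{eq:L}
\LL(u)=\int_a^b L(t,u,\Il u,\Dl u,\dot u)\,dt
\end{equation}
has a minimizer when $L$ is regular and jointly convex and $\LL$ is coercive
in $W^{1,p}$, $p>1$. Problems without the classical derivative, with general
kernels, and with Riesz gradients were treated in \cite{Bourdin,BOT2,KS},
again in reflexive spaces.

For $p=1$ minimizing sequences may develop jumps and Cantor parts, and one
usually settles for a generalized minimizer of bounded variation \cite{GS,GMS}.
The closest fractional result is of this kind: Sch\"onberger \cite{Sch}
relaxed $\int f(x,\nabla^\alpha u)\,dx$ in a space of bounded fractional
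variation. Kr\"omer, Kru\v{z}\'{\i}k and Zappale \cite{KKZ} studied, in a local
setting, concentrations that interact with a discontinuous coefficient,
a difficulty that is also present in \eqref{eq:L}. For classical problems
without superlinear growth, Sobolev minimizers have been obtained from
conditions on the Erdmann transform \cite{Clarke}, from quantified ellipticity
\cite{Bil,BGS}, or from a strongly convex lower order term \cite{LR}.

We show that the Caputo derivative gives another source of existence.
Write $w$ for $\Dl u$, $\xi$ for $\dot u$, and $H$ for the recession function
of $L$ in $\xi$. Our main hypothesis is that $H$ is strictly monotone in $w$.
For scalar problems this means just that
\[
H_w\cdot\xi>0\qquad\text{for }\xi\ne0 ;
\]
for systems we also need a form of cyclic monotonicity. For regular coercive
Lagrangians with this property, convex in $\xi$, we prove the following.
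\begin{itemize}
\item If $\sup_w H=\infty$ for $\xi\ne0$, however slow the growth, then a
minimizer exists in $W^{1,1}$, in any dimension and for any endpoint data
(Theorem~\ref{thm:A}).
\item Suppose that the problem is scalar, that $L\le C(1+|w|+|\xi|)$, that $L$
is uniformly Lipschitz in $(u,\Il u)$, and that
$H_w\xi\ge c(1+|w|)^{-q}\xi^2$. Then a minimizer exists in $W^{1,1}$ for a free
right endpoint when $q\le1/\alpha$. Under one more growth bound, it exists for
any endpoint data when $q<1/\alpha$ (Theorem~\ref{thm:B}).
The free endpoint statement fails for every $q>1/\alpha$
(Theorem~\ref{thm:sharp}).
\end{itemize}
The weak inequality $H_w\cdot\xi\ge0$ is necessary for lower semicontinuity,
and in the scalar case it is sufficient (Proposition~\ref{prop:mono}).
To our knowledge these are the first existence theorems in $W^{1,1}$ for
\eqref{eq:L} with linear growth in $\dot u$.

We assume no convexity in $(u,\Il u,\Dl u)$ and no strict convexity in
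$\dot u$. Moreover, bounded energy does not give weak compactness in $W^{1,1}$.
Indeed, the Cantor function of a self-similar set of dimension larger than
$\alpha$ has a bounded Caputo derivative, so its mollifications have bounded
energy. The main step is to show that such functions are never optimal.
The first variation produces a sum of a left and a right fractional integral
which is minimal, up to an error, at the singular points of $u$.
We prove that this contradicts the weak type inequality
for the Hilbert transform (Lemma~\ref{lem:touch}).

Several tools are borrowed. The convexity inequality behind
Lemma~\ref{lem:convex} is that of \cite{CC,LiLiu}. Splitting a measure according
to the finiteness of its potential, and the form of Lemma~\ref{lem:key}, are
modelled on Kato's inequality for measures \cite{BP}. Sweeping is classical
\cite{Landkof}. A weak type estimate is played against a singular measure,
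for a different purpose, in \cite{DR}.

Section~\ref{sec:prelim} collects facts on potentials of measures.
The existence theorems are stated in Section~\ref{ssec:thms}, and the three
steps of their proof occupy Sections~\ref{ssec:lsc}--\ref{ssec:polar}.
Section~\ref{ssec:mono} discusses the monotonicity hypothesis.
Examples and the sharpness theorem are in Section~\ref{sec:ex}.

\section{Preliminaries}
\label{sec:prelim}

Fix $a<b$, $d\ge1$, $0<\alpha<1$, and put $\beta=1-\alpha$. As in \cite{BOT},
$\Il$ and $\Ir$ are the left and right Riemann--Liouville integrals on $[a,b]$,
and $\Dl u=I_-^{\beta}\dot u$ for $u\in W^{1,1}=W^{1,1}(a,b;\R^d)$;
see \cite{SKM}. The letters $c,C$ denote positive constants that may change,
and $B(s,r)=[s-r,s+r]$.

Measures are finite, compactly supported in $\R$, and possibly vector valued.
We identify $f\in L^1$ with $f\,dt$ and write $\|\theta\|=|\theta|(\R)$.
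If $G$ is positively homogeneous of degree one, $G(\theta)$ stands for
$G(d\theta/d|\theta|)\,|\theta|$. Let $k(t)=t^{-\alpha}/\Gamma(\beta)$ for $t>0$
and $k(t)=0$ otherwise. Set
\begin{gather*}
P\theta(t)=\int k(t-s)\,d\theta(s),\qquad
P^*\theta(t)=\int k(s-t)\,d\theta(s),\\
\RR\theta(t)=\int|t-s|^{-\alpha}\,d|\theta|(s),\qquad
Z(\theta)=\{\RR\theta=\infty\}.
\end{gather*}
The function $\RR\theta$ is lower semicontinuous. The set $Z(\theta)$ is Lebesgue
null and contains the atoms of $\theta$. At \emph{every} point outside it,
$P\theta$ and $P^*\theta$ are well defined. Note that $\Dl u=P\dot u$.

For $w$ piecewise Lipschitz and zero near $-\infty$, the Marchaud derivative
\[
Qw(t)=\frac{\beta}{\Gamma(\alpha)}\int_{-\infty}^t
\frac{w(t)-w(s)}{(t-s)^{1+\beta}}\,ds
\]
satisfies the standard identities \cite{SKM}
\begin{equation}
\label{eq:Q}
PQw=w\ \text{ a.e.},\qquad
\int_{-\infty}^tQw=\frac1{\Gamma(\alpha)}\int_{-\infty}^t\frac{w(s)}{(t-s)^{\beta}}\,ds ,
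\end{equation}
and $QPf=f$ for $f\in C_c^\infty$. We fix mollifiers
$\zeta_\eps=\eps^{-1}\zeta(\cdot/\eps)\ge0$ supported in $(0,\eps)$.

\begin{proposition}
\label{prop:basic}
Let $\theta$ be a measure.
\begin{enumerate}
\item[(i)] $\int_N\RR\theta\le C\|\theta\|\,|N|^\beta$ for measurable $N$, and
$|\{\RR\theta>\lambda\}|\le C(\|\theta\|/\lambda)^{1/\alpha}$.
\item[(ii)] For measures on $[a,b]$ we have
$\|P\theta\|_{L^1(a,b)}\le\varkappa\|\theta\|$, where
$\varkappa=(b-a)^\beta/\Gamma(1+\beta)$, and $\theta_n\ws\theta$ implies
$P\theta_n\to P\theta$ in $L^1(a,b)$.
\item[(iii)] If $\RR\theta\le A$ on a closed set that carries $\theta$,
then $\RR\theta\le2A$ on $\R$.
\item[(iv)] If $s\notin Z(\theta)$, then
$\sup_{B(s,\eps)}|P(\zeta_\eps*\theta)-P\theta(s)|\to0$ as $\eps\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The integral bounds follow from Fubini's theorem, and the choice
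$N=\{\RR\theta>\lambda\}$ completes (i). For the convergence in (ii),
approximate $k$ in $L^1_{\rm loc}$ by continuous kernels. In (iii), let $t'$ be
a point of the set nearest to $t$; then $|t'-s|\le2|t-s|$ for $s$ in the set.
For (iv) use dominated convergence and the bound
$(\zeta_\eps*k)(t-r)\le C|s-r|^{-\alpha}$ for $t\in B(s,\eps)$.
\end{proof}

Near a set of infinite potential, $Ph$ can be prescribed at almost no cost.

\begin{lemma}
\label{lem:sweep}
Let $K\subset Z(\theta)$ be compact, let $\phi$ be smooth near $K$,
and let $\eps>0$. There is a compactly supported $h\in L^1$, bounded near $K$,
with $\|h\|_{L^1}<\eps$ and $Ph=\phi$ near $K$.
\end{lemma}

\begin{proof}
We may take $\phi\in C_c^\infty$. Cutting off $Q\phi$ far to the right gives a
bounded, compactly supported $h_0$ with $Ph_0=\phi$ near $K$. By linearity it
suffices to reproduce $Ph_0$ near $K$ when $h_0$ is scalar and nonnegative.
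Put $A=2\Gamma(\beta)\sup Ph_0$. Given $M$, choose
$V=\bigcup_{j=1}^n(a_j,b_j)$, with $b_j<a_{j+1}$, such that
$K\subset V\subset\{\RR\theta>M\}$.

For $s<a_j$, the function
\[
\pi_{s,j}(r)=\frac{\sin\pi\beta}{\pi}\,
\frac{(a_j-s)^\beta}{(r-a_j)^{\beta}(r-s)},\qquad r>a_j,
\]
is a probability density bounded by $(r-a_j)^{-1}$. Euler's beta integral gives
$P\pi_{s,j}=k(\cdot-s)$ on $(a_j,\infty)$. Start from $h_0$ and, successively for
$j=1,\dots,n$, redistribute the mass at each $s\in(b_{j-1},a_j)$ according to
$\pi_{s,j}$; here $b_0=-\infty$. Then discard the mass beyond $b_n$. No step
changes the potential on $V$. We obtain $h\ge0$, zero outside $V$ and locally
bounded in $V$, with $Ph=Ph_0$ on $V$.

Now $\int h\,\RR h=2\Gamma(\beta)\int h\,Ph\le A\|h\|_{L^1}$. Hence
$h'=h\one_{\{\RR h\le2A\}}$ has at least half of the mass of $h$, and
$\RR h'\le4A$ by Proposition~\ref{prop:basic}(iii). Therefore
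\[
\tfrac12M\|h\|_{L^1}\le\int h'\,\RR\theta=\int\RR h'\,d|\theta|\le4A\|\theta\|.
\]
It remains to take $M$ large.
\end{proof}

Finally, let $\HH_r\theta(s)=\int_{|t-s|>r}(s-t)^{-1}d\theta(t)$ and
\[
\theta^\#(s)=\sup_{r>0}\Big(|\HH_r\theta(s)|+r^{-1}|\theta|(B(s,r))\Big).
\]
The weak type inequalities for the maximal Hilbert transform and the
Hardy--Littlewood maximal function \cite[Chapters I and II]{Stein}
extend to measures by mollification. They read
\begin{equation}
\label{eq:weak}
|\{\theta^\#\ge\lambda\}|\le C\|\theta\|/\lambda .
\end{equation}

\section{Main Results}

We write $z=(t,x,y)\in[a,b]\times\R^d\times\R^d$, where $x$ stands for $u$ and
$y$ for $\Il u$. Throughout, the Lagrangian $L(z,w,\xi)$ is continuous and
convex in $\xi$, and its recession function
\[
H(z,w,\xi)=\lim_{s\to\infty}L(z,w,s\xi)/s
\]
is finite. Convexity gives
\begin{equation}
\label{eq:rec}
L(z,w,\xi+\eta)\le L(z,w,\xi)+H(z,w,\eta).
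\end{equation}
Given $u_0\in\R^d$ and a nonempty closed set $\TT\subset\R^d$,
we minimize \eqref{eq:L} on
\[
E=\{u\in W^{1,1}:\ u(a)=u_0,\ u(b)\in\TT\}.
\]

\subsection{Two Tonelli-type Theorems without Superlinear Growth}
\label{ssec:thms}

\begin{definition}
The Lagrangian is \emph{regular} if $L_x,L_y,L_w,H_z,H_w$ exist and are
continuous, $H_w$ is locally Lipschitz in $w$, and, for $z$ in bounded sets,
\[
|L_x|+|L_y|+|L_w|\le C(1+|w|+|L|),\qquad |H_z|+|H_w|\le CH .
\]
It is \emph{coercive} if there are $c_0,c_1,c_2\ge0$ with $c_1\varkappa<c_0$ and
\[
H\ge c_0|\xi|,\qquad L\ge H-c_1|w|-c_2 .
\]
\end{definition}

\begin{definition}
\label{def:mono}
A \emph{calibration} is a convex function $\Phi:\R^d\to\R$ with bounded
Lipschitz gradient. The Lagrangian is \emph{monotone} if, whenever
$p\cdot\xi\le H(z_0,w_0,\xi)$ for all $\xi$, there is a calibration with
\begin{equation}
\label{eq:calib}
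\nabla\Phi(w_0)=p,\qquad
\nabla\Phi(w)\cdot\xi\le H(z_0,w,\xi)\quad\text{for all }w,\xi .
\end{equation}
It is \emph{strictly monotone} if, in addition, $H_w\cdot\xi>0$ for $\xi\ne0$.
\end{definition}

For $d=1$, a regular coercive Lagrangian is monotone exactly when
$H_w\xi\ge0$; see Proposition~\ref{prop:mono}.

\begin{theorem}[Unbounded recession function]
\label{thm:A}
Let $d\ge1$ and let $L$ be regular, coercive and strictly monotone. If
\[
\sup_{w}H(z,w,\xi)=\infty\qquad\text{for all }z\text{ and all }\xi\ne0,
\]
then $\LL$ has a minimizer in $E$.
\end{theorem}

\begin{theorem}[Bounded recession function]
\label{thm:B}
Let $d=1$ and let $L$ be regular and coercive. Assume that, for $z$ in bounded
sets,
\begin{equation}
\label{eq:B}
L\le C(1+|w|+|\xi|),\qquad |L_x|+|L_y|\le C,\qquad
H_w\,\xi\ge \frac{c\,\xi^2}{(1+|w|)^{q}} .
\end{equation}
Then $\LL$ has a minimizer in $E$ in each of the following cases:
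\begin{enumerate}
\item[(i)] $q\le1/\alpha$ and $\TT=\R$;
\item[(ii)] $q<1/\alpha$, $\TT$ is arbitrary, $L_t$ exists, and
$|L_t|+|wL_w|\le C(1+|w|+|\xi|)$ for $z$ in bounded sets.
\end{enumerate}
\end{theorem}

Under \eqref{eq:B}, $H$ does not depend on $(x,y)$, $H\le C|\xi|$, and
necessarily $q>1$. Thus in both theorems
$H_\infty(t,\xi)=\sup_wH(z,w,\xi)\in[0,\infty]$ is independent of $(x,y)$.

We extend $\LL$ to $\R^d$-valued measures $\mu$ on $[a,b]$. Put
\[
u(t)=u_0+\mu([a,t]),\qquad z=(t,u,\Il u),\qquad w=P\mu,\qquad Z=Z(\mu).
\]
Write $\mu=v\,dt+\mu^d+\one_Z\mu$, where $\mu^d$ is the singular part of $\mu$
outside $Z$. Then $w$ is defined $|\mu^d|$-almost everywhere. Set
\[
\Lambda_\mu=L(z,w,v)\,dt+H(z,w,\mu^d)+H_\infty(t,\one_Z\mu),\qquad
\FF(\mu)=\Lambda_\mu([a,b]).
\]
The value $+\infty$ is allowed. For $u\in E$ we have $\FF(\dot u)=\LL(u)$.

\begin{proof}[Proof of Theorems~\ref{thm:A} and~\ref{thm:B}]
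In both cases $L$ is strictly monotone. The set of measures with
$u_0+\mu([a,b])\in\TT$ is weakly$^*$ closed, and $\FF$ is finite at those with
constant density. Also
$\FF(\mu)\ge(c_0-c_1\varkappa)\|\mu\|-c_2(b-a)$. By
Proposition~\ref{prop:lsc} below, $\FF$ has a minimizer $\mu$ in this set.
Proposition~\ref{prop:diffuse} gives $\mu^d=0$. In Theorem~\ref{thm:A},
$|\mu|(Z)=0$ because $\FF(\mu)<\infty$. In Theorem~\ref{thm:B} the same holds by
Proposition~\ref{prop:polar}. Hence $u\in E$, and $u$ minimizes $\LL$.
\end{proof}

In Sections~\ref{ssec:lsc} and~\ref{ssec:diffuse}, $L$ satisfies the hypotheses
of either theorem.

\subsection{Lower Semicontinuity}
\label{ssec:lsc}

For a calibration $\Phi$, let $\Phi^\infty(\xi)=\sup_w\nabla\Phi(w)\cdot\xi$.
For a measure $\theta$ and $w_0\in\R^d$, define the signed measures
\[
[\theta]_{\Phi,w_0}=\one_{Z(\theta)^c}\nabla\Phi(w_0+P\theta)\cdot\theta
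+\one_{Z(\theta)}\Phi^\infty(\theta),\qquad
[\theta]_\Phi=[\theta]_{\Phi,0}.
\]

\begin{lemma}
\label{lem:convex}
We have $[\theta]_{\Phi,w_0}(\R)\ge\nabla\Phi(w_0)\cdot\theta(\R)$.
\end{lemma}

\begin{proof}
After subtracting an affine function, $\Phi\ge\Phi(w_0)=0$. Let
$f=\zeta_\eps*\theta$. Since $f=QPf$, convexity gives
$\nabla\Phi(w_0+Pf)\cdot f\ge Q[\Phi(w_0+Pf)]$. We integrate up to a point beyond
the support of $f$ and use \eqref{eq:Q}:
\[
0\le\int\Big(\int\zeta_\eps(t-s)\,\nabla\Phi(w_0+Pf(t))\,dt\Big)\cdot d\theta(s).
\]
The part over $Z(\theta)$ is at most $\int_{Z(\theta)}\Phi^\infty(\theta)$.
Outside $Z(\theta)$ the inner integral tends boundedly to
$\nabla\Phi(w_0+P\theta(s))$, by Proposition~\ref{prop:basic}(iv).
\end{proof}

This global inequality can be localized.

\begin{lemma}
\label{lem:key}
If $\mu_n\ws\mu$ and $[\mu_n]_\Phi\ws\gamma$ on $[a,b]$,
then $\gamma\ge[\mu]_\Phi$.
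\end{lemma}

\begin{proof}
We may assume $|\mu_n|\ws\tau$, so that $|\mu|+|\gamma|\le C\tau$. Let $K$ be
compact and $U\supset K$ open, with $\tau(\partial U)=0$. The functions
$P(\one_{U^c}\mu_n)$ converge locally uniformly in $U$ to
$\phi=P(\one_{U^c}\mu)$, which is smooth in $U$.

Let $0<\delta<1$. Suppose that $w_0\in\R^d$ and a compactly supported
$h\in L^1$ are such that
\begin{equation}
\label{eq:match}
h\text{ is bounded and }|w_0+Ph-\phi|<\delta\quad\text{near }K .
\end{equation}
Choose an open $V$, with $K\subset V\Subset U$ and $\tau(\partial V)=0$, on which
\eqref{eq:match} holds. Put $\theta_n=\one_U\mu_n+h$. In $V$ the sets
$Z(\theta_n)$ and $Z(\mu_n)$ coincide, and off them
$|w_0+P\theta_n-P\mu_n|\le2\delta$ for large $n$. Lemma~\ref{lem:convex},
applied to $\theta_n$, gives
\[
[\mu_n]_\Phi(V)\ge\nabla\Phi(w_0)\cdot\mu_n(V)
-C\big(\delta|\mu_n|(V)+|\mu_n|(U\setminus V)+\|h\|_{L^1}\big).
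\]
In the limit, with $C$ depending only on $\Phi$,
\begin{equation}
\label{eq:loc}
\gamma(K)\ge\nabla\Phi(w_0)\cdot\mu(K)
-C\big(\delta\,\tau(K)+\tau(U\setminus K)+\|h\|_{L^1}\big).
\end{equation}

Let $K\subset Z=Z(\mu)$. By Lemma~\ref{lem:sweep}, \eqref{eq:match} can be met
for any $w_0$ and $U$, with $\delta$ and $\|h\|_{L^1}$ arbitrarily small.
Shrinking $U$, we find $\gamma(K)\ge\nabla\Phi(w_0)\cdot\mu(K)$. Taking densities
with respect to $\tau$, and a countable dense set of $w_0$, we get
$\gamma\ge\Phi^\infty(\mu)$ on $Z$.

For fixed $\delta$, the set $Z^c$ is a countable union of Borel sets $A$ with the
following property: for some $r>\operatorname{diam}A$ and some $w_0$,
\[
|P\mu(t)-w_0|+\int_{B(t,2r)}k(t-s)\,d|\mu|(s)<\delta\qquad\text{for }t\in A .
\]
If $K\subset A$ and $\operatorname{diam}U<2r$, then \eqref{eq:match} holds with
$h=0$. Shrinking $U$ in \eqref{eq:loc} shows that
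$\gamma\ge\nabla\Phi(P\mu)\cdot\mu-C\delta\tau$ on $Z^c$. Let $\delta\to0$.
\end{proof}

\begin{proposition}
\label{prop:lsc}
If $\mu_n\ws\mu$ on $[a,b]$, then $\FF(\mu)\le\liminf\FF(\mu_n)$.
\end{proposition}

\begin{proof}
Adding $c_1|w|+c_2+1$ to $L$ changes $\FF$ by a sequentially weakly$^*$
continuous term, so we may assume $L\ge1+H$. We may also assume that
$\FF(\mu_n)$ has a finite limit, $\Lambda_{\mu_n}\ws\Lambda$ and
$|\mu_n|\ws\tau$. We must show that $\Lambda\ge\Lambda_\mu$.

Fix $t_0$, $z_0=z(t_0)$, $w_0$, $0<\eps<1$, and an affine minorant
$p\cdot\xi+\ell$ of $L(z_0,w_0,\cdot)$. Take $\Phi$ as in \eqref{eq:calib}.
Since $|H_z|\le CH$, for $z$ near $z_0$ and all $w,\xi$ we have
\begin{equation}
\label{eq:Hlow}
H(z,w,\xi)\ge(1-\tfrac\eps2)H(z_0,w,\xi)
\ge(1-\eps)\nabla\Phi(w)\cdot\xi+\tfrac\eps2c_0|\xi| .
\end{equation}
We claim that for some $A>0$, for $z$ near $z_0$ and all $w,\xi$,
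\[
L(z,w,\xi)\ge(1-\eps)\big(\nabla\Phi(w)\cdot\xi+\ell\big)-A|w-w_0| .
\]
By \eqref{eq:Hlow} this is true if $\eps c_0|\xi|\ge2|\ell|$ or
$A|w-w_0|\ge|\ell|$. The remaining $\xi$ form a bounded set, and at $(z_0,w_0)$
the inequality holds with margin $\eps$. Continuity proves the claim
for large $A$.

Suppose that $\tau(\{t_0\})=0$. Let $z_n,w_n$ correspond to $\mu_n$. On a small
neighbourhood of $t_0$, $z_n$ stays near $z_0$ for large $n$. There
$\Lambda_{\mu_n}\ge(1-\eps)([\mu_n]_\Phi+\ell\,dt)-A|w_n-w_0|\,dt$.
By Lemma~\ref{lem:key}, near $t_0$,
\[
\Lambda\ge(1-\eps)\big([\mu]_\Phi+\ell\,dt\big)-A|w-w_0|\,dt .
\]
We differentiate at $t_0$ and let $\eps\to0$. With $\nu=d\mu/d|\mu|$, we obtain
\begin{itemize}
\item $d\Lambda/dt\ge p\cdot v+\ell$ at almost every $t_0$, for $w_0=w(t_0)$;
\item $d\Lambda/d|\mu|\ge p\cdot\nu$ at $|\mu^d|$-almost every $t_0$,
for $w_0=w(t_0)$;
\item $d\Lambda/d|\mu|\ge\Phi^\infty(\nu)\ge p\cdot\nu$ at $|\mu|$-almost every
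$t_0\in Z$ with $\tau(\{t_0\})=0$, for any $w_0$.
\end{itemize}
The exceptional sets do not depend on $\Phi$: we only use differentiation of
measures, Lebesgue points of $v$ and $\nu$, and Lebesgue points or approximate
continuity of $w$. The supremum over affine minorants, and over $w_0$ in the
third case, gives $\Lambda\ge\Lambda_\mu$ away from the atoms of $\tau$.

Let $t_0$ be an atom of $\tau$. Under \eqref{eq:B}, inequality \eqref{eq:Hlow}
only requires $t$ near $t_0$. Hence $\Lambda_{\mu_n}\ge(1-\eps)[\mu_n]_\Phi$
near $t_0$, and Lemma~\ref{lem:key} gives
$\Lambda(\{t_0\})\ge H_\infty(t_0,\mu(\{t_0\}))$. In the setting of
Theorem~\ref{thm:A}, the $z_n$ are uniformly bounded, so $|H_z|\le CH$ gives
$\Lambda_{\mu_n}\ge c[\mu_n]_\Phi$ with $c$ independent of $\Phi$. Thus
$cH(z_0,w_0,\mu(\{t_0\}))\le\Lambda(\{t_0\})$ for all $w_0$, which forces
$\mu(\{t_0\})=0$.
\end{proof}

\subsection{No Singular Part where the Potential is Finite}
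\label{ssec:diffuse}

The next lemma is the main step. Fix $m$ with $1<m<\min\{2,1/\alpha\}$, and write
$\Delta f=f(t)-f(s)$.

\begin{lemma}
\label{lem:touch}
Let $\sigma\ge0$ be a measure, let $\nu,p:\R\to\R^d$ be Borel with
$|\nu|,|p|\le1$, and put $w=P(\nu\sigma)$, $\Psi=P^*(p\sigma)$. Let $N$ be a
Lebesgue null Borel set disjoint from $Z(\sigma)$. Suppose that for each $s\in N$
there is $C_s$ such that, for almost every $t$ near $s$,
\begin{equation}
\label{eq:touch}
p(s)\cdot\Delta w+\nu(s)\cdot\Delta\Psi\ge
-C_s\Big(\sigma\big(B(s,|t-s|)\big)+|\Delta w|^m+|\Delta\Psi|^m\Big).
\end{equation}
Then $p\cdot\nu\le0$ $\sigma$-almost everywhere on $N$.
\end{lemma}

\begin{proof}
Otherwise, after reducing $N$, we have $\sigma(N)>0$ and
$p\cdot\nu\ge\eta>0$ on $N$. We may also assume that each $s\in N$ is a Lebesgue
point of $\nu$ and $p$ with respect to $\sigma$ and, since $|N|=0$, that
$\sigma(B(s,r))/r\to\infty$ as $r\to0$.

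For $s\in N$ and $\lambda>0$, let $r=r(s,\lambda)>0$ be the largest radius with
$\sigma(B(s,r))\ge\lambda r$. Then $r\le\|\sigma\|/\lambda$ and
\begin{equation}
\label{eq:stop}
\sigma(B(s,R))\le\lambda R\ \text{ for }R\ge r,\qquad
S:=\int_{B(s,r)}|t-s|^{-\alpha}d\sigma(t)\ge\lambda r^\beta .
\end{equation}
In Steps 1 and 2 the point $s$ is fixed and $\lambda\to\infty$. In particular
$r^\beta=o(S)$. Put $G=p(s)\cdot w+\nu(s)\cdot\Psi$. We estimate
$X=G(s)-(\omega_r*G)(s)$ from both sides, where
$\omega_r=r^{-1}\omega(\cdot/r)$ and $\omega$ is the probability density
\[
\omega(t)=\frac{(1+t^2)^{-(1+\beta)/2}}{b_\alpha},\qquad
b_\alpha=\int_0^\pi(\sin\varphi)^{-\alpha}d\varphi .
\]

\emph{Step 1: $X\le o(S)$.} Set
\[
\Omega(R)=\int\min\{|t-s|^{-\alpha},R|t-s|^{-1-\alpha}\}\,d\sigma(t).
\]
Since $m\alpha<1$, Minkowski's inequality gives
\[
\frac1R\int_{B(s,R)}\big(|\Delta w|^m+|\Delta\Psi|^m\big)\,dt\le C\,\Omega(R)^m .
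\]
Moreover $\Omega(R)\to0$ as $R\to0$, because $s\notin Z(\sigma)$. Given
$\delta>0$, choose $R_0\le\delta$ such that $\Omega(2R_0)\le\delta$ and
\eqref{eq:touch} holds on $B(s,2R_0)$. The region $|t-s|>R_0$ contributes
$O(r^\beta)$ to $X$. Summing over the radii $R=2^jr\le2R_0$, $j\ge0$, we get
\[
X\le o(S)+CC_s\sum_R(r/R)^\beta\big(\lambda R+\Omega(R)^m\big).
\]
The terms with $\lambda R$ add up to at most
$C\lambda r^\beta R_0^\alpha\le C\delta^\alpha S$. By \eqref{eq:stop},
$\Omega(R)\le\min\{\delta,S+C\lambda R^\beta\}$, and so
\[
\sum_R(r/R)^\beta\Omega(R)^m\le C\delta^{m-1}S
+Cr^\beta\sum_RR^{-\beta}\min\{\delta,\lambda R^\beta\}^m .
\]
The last sum splits at $\lambda R^\beta=\delta$ into two geometric series, each
at most $C\lambda\delta^{m-1}$. Thus
$X\le o(S)+CC_s(\delta^\alpha+\delta^{m-1})S$ for every $\delta$.

\emph{Step 2: the Hilbert transform must be large.} Let $k_0(x)=|x|^{-\alpha}$
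and $k_1(x)=|x|^{-\alpha}\operatorname{sgn}x$. Then
\[
2\Gamma(\beta)G=k_0*\theta_s^++k_1*\theta_s^-,\qquad
\theta_s^\pm=\big(p(s)\cdot\nu\pm\nu(s)\cdot p\big)\sigma .
\]
The substitution $t=\tan\varphi$ gives $\omega*k_0=(1+x^2)^{-\alpha/2}$ and
\[
\omega*k_1=(1+x^2)^{-\alpha/2}
\Big(1-\frac2{b_\alpha}\int_0^{\pi/2-\arctan x}(\sin\varphi)^{-\alpha}d\varphi\Big).
\]
Hence the kernels $n_j=k_j-\omega*k_j$ satisfy, with $c_*=2/(\beta b_\alpha)$,
\[
n_0\ge c|x|^{-\alpha}\one_{\{|x|\le1\}},\qquad
n_0+\Big|n_1-\frac{c_*}x\one_{\{|x|>1\}}\Big|\le C\min\{|x|^{-\alpha},|x|^{-2}\}.
\]
The weight $W(t)=\min\{|t-s|^{-\alpha},r^{1+\beta}|t-s|^{-2}\}$ has
$\int W\,d\sigma\le CS$ by \eqref{eq:stop}. It decreases with $|t-s|$, and $s$ is
a Lebesgue point, so
\[
\int W\big(|\nu-\nu(s)|+|p-p(s)|\big)\,d\sigma=o(S).
\]
At $s$ the densities of $\theta_s^+$ and $\theta_s^-$ are
$2p(s)\cdot\nu(s)\ge2\eta$ and $0$. Therefore
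\begin{align*}
2\Gamma(\beta)X&=r^{-\alpha}\int n_0\Big(\frac{s-t}r\Big)d\theta_s^+(t)
+r^{-\alpha}\int n_1\Big(\frac{s-t}r\Big)d\theta_s^-(t)\\
&\ge c\eta S-c_*r^\beta|\HH_r\theta_s^-(s)|-o(S).
\end{align*}
By Step 1 and \eqref{eq:stop}, there is $c>0$, depending only on $\alpha$, with
\begin{equation}
\label{eq:large}
|\HH_{r(s,\lambda)}\theta_s^-(s)|\ge c\eta\lambda
\qquad\text{for all integers }\lambda\ge\lambda(s).
\end{equation}

\emph{Step 3: contradiction with \eqref{eq:weak}.} Let $0<\eps<1$. Choose a
compact $K\subset N$ with $\sigma(K)>0$, on which $\lambda(s)$ is bounded and
$|\nu-\nu_0|,|p-p_0|\le\eps$ for some $\nu_0,p_0$ in the unit ball. Choose an
open $U\supset K$ with $\sigma(U\setminus K)\le\eps\sigma(K)$.
The $\R^{2d+1}$-valued measure
\[
\Theta=(\nu-\nu_0,\ p-p_0,\ \eps)\,\one_U\sigma
\]
has $\|\Theta\|\le C\eps\sigma(K)$. For $s\in K$, the density of $\theta_s^-$ is
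\[
p(s)\cdot(\nu-\nu_0)-\nu(s)\cdot(p-p_0)+\big(p(s)\cdot\nu_0-\nu(s)\cdot p_0\big),
\]
and the last bracket has modulus at most $2\eps$. So $\one_U\theta_s^-$ is the
scalar product of $\Theta$ with a vector of length at most $3$. The contribution
of $U^c$ to \eqref{eq:large} is bounded uniformly in $s\in K$ and $\lambda$.
Thus, for one large $\lambda$, we have
$|\HH_{r(s,\lambda)}\Theta(s)|\ge c\eta\lambda$ for all $s\in K$.

For $t\in B(s,r)$, comparison of the kernels of $\HH_r$ at $s$ and $\HH_{2r}$ at
$t$ gives $|\HH_r\Theta(s)|\le C\Theta^\#(t)$. So $\Theta^\#\ge c\eta\lambda$ on
all the intervals $B(s,r(s,\lambda))$, $s\in K$. By Vitali's lemma there are
disjoint ones, of radii $r_i$, whose fivefold enlargements cover $K$.
From \eqref{eq:stop} and \eqref{eq:weak},
\[
\sigma(K)\le5\lambda\sum_ir_i\le C\|\Theta\|/\eta\le C\eps\,\sigma(K)/\eta .
\]
Here $C$ depends only on $\alpha$ and $d$. This is false for small $\eps$.
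\end{proof}

\begin{proposition}
\label{prop:diffuse}
If $\mu$ minimizes $\FF$ among measures with the same value of $\mu([a,b])$,
then $\mu^d=0$.
\end{proposition}

\begin{proof}
Let $e=d\mu/d|\mu|$. Consider the vector space of variations
$\theta=\eta\,dt+f\mu^d$, where $\eta$ and $f$ are bounded Borel functions on
$[a,b]$ that vanish outside some set $\{\RR\mu\le n\}$. By
Proposition~\ref{prop:basic}(iii), $\RR\theta$ is bounded. Hence
$Z(\mu+s\theta)=Z$, and $w,u,\Il u$ change by $s$ times the bounded functions
$P\theta$, $\Il P\theta$, $I_-^{2\alpha}P\theta$. Also, for any measure $\sigma$,
$\int\RR\sigma\,d|\theta|=\int\RR\theta\,d|\sigma|<\infty$, and therefore
\begin{equation}
\label{eq:nocharge}
|\mu^d|(Z(\sigma))=0 .
\end{equation}

Put $\rho_w=L_w(z,w,v)\,dt+H_w(z,w,e)|\mu^d|$, and define $\rho_x,\rho_y$ in the
same way. By regularity these measures are finite. So is
\[
\rho=\rho_w+\big(\Ir\rho_x+I_+^{2\alpha}\rho_y\big)\one_{[a,b]}\,dt ,
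\]
whose singular part is $H_w|\mu^d|$. Bounded changes of $(x,y,w)$ change
$1+|w|+|L|$ and $H$ by bounded factors, by Gronwall's inequality. Thus
\eqref{eq:rec}, dominated convergence and Fubini's theorem give
\[
\limsup_{s\downarrow0}\frac{\FF(\mu+s\theta)-\FF(\mu)}s\le
\int H(z,w,\eta)\,dt+\int fH(z,w,e)\,d|\mu^d|+\int P^*\rho\cdot d\theta .
\]
The right side is sublinear in $\theta$, and nonnegative when
$\theta([a,b])=0$. By the Hahn--Banach theorem it is at least
$-\psi\cdot\theta([a,b])$ for all $\theta$, for some $\psi\in\R^d$.
With $\Psi=P^*\rho+\psi$, this means that
\begin{equation}
\label{eq:EL}
\begin{aligned}
H(z,w,\xi)+\Psi\cdot\xi&\ge0&&\text{for all $\xi$, almost everywhere},\\
H(z,w,e)+\Psi\cdot e&=0&&|\mu^d|\text{-almost everywhere}.
\end{aligned}
\end{equation}

The function $y=\Il u$ is absolutely continuous. Let
$\sigma=|\mu|+|\rho|+(1+|\dot y|)\one_{[a,b]}\,dt$, so that
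$|\Delta z|\le\sigma(B(s,|t-s|))$. Write $\mu=\nu\sigma$ and $\rho=p\sigma$.
By \eqref{eq:nocharge}, $\mu^d$ is carried by a null Borel set
$N\subset(a,b)\setminus Z(\sigma)$ on which the equality in \eqref{eq:EL}
holds and
\[
(\nu,p)=\frac{(e,H_w)}{1+|H_w|},\qquad H_w=H_w(z,w,e).
\]
Fix $s\in N$. By \eqref{eq:EL}, for almost every $t\in[a,b]$,
\[
H(z(t),w(t),e(s))-H(z(s),w(s),e(s))+e(s)\cdot\Delta\Psi\ge0 .
\]
If $|\Delta w|\le1$, the difference of the first two terms is at most
$H_w\cdot\Delta w+C_s(|\Delta z|+|\Delta w|^2)$, with $H_w$ taken at $s$.
This gives \eqref{eq:touch}. If $|\Delta w|>1$, then \eqref{eq:touch} is trivial,
since $|\Delta w|+|\Delta\Psi|\le2|\Delta w|^m+|\Delta\Psi|^m$.
Lemma~\ref{lem:touch} yields $H_w\cdot e\le0$ $|\mu^d|$-almost everywhere.
By strict monotonicity, $\mu^d=0$.
\end{proof}

\subsection{No Singular Part where the Potential is Infinite}
\label{ssec:polar}

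When $H$ is bounded in $w$, jumps and other concentrations on $Z$ have finite
energy. We remove them by truncating the Caputo derivative.

\begin{proposition}
\label{prop:polar}
In the setting of Theorem~\ref{thm:B}, every minimizer $\mu$ of $\FF$ subject to
$u_0+\mu([a,b])\in\TT$ satisfies $|\mu|(Z)=0$.
\end{proposition}

\begin{proof}
The hypotheses are invariant under $u\mapsto-u$, so it suffices to prove that
$\mu^+(Z)=0$. Extend $L$ to $t>b$ by its values at $t=b$, and put
$h(t,w)=H(t,w,1)$. Let $\lambda\ge1$, $0<\eps<1$ and $T=b+\eps$. Constants below
do not depend on $\lambda$ or $\eps$. We write $\LL_T$ for the functional on
$[a,T]$. Let $v_\eps=\zeta_\eps*\mu$, with associated functions
$u_\eps,z_\eps,w_\eps$. Let $A=\{t\le T:w_\eps>\lambda\}$ and
$A'=[a,T]\setminus A$.

\emph{Step 1: a reduced energy.} Define
\[
J_\eps=\int_{A'}L(z_\eps,w_\eps,v_\eps)\,dt
+\int_A\big(h(t,\lambda)v_\eps-c_1w_\eps-c_2\big)\,dt .
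\]
Since $\mu^d=0$, $v_\eps$ is the sum of the mollifications $v^1,v^2,v^3$ of
$v\,dt$, $\one_Z\mu^+$ and $-\one_Z\mu^-$. Both integrands are at most
\[
L(z_\eps,w_\eps,v^1)+h(t,\lambda)v^2+H_\infty(t,v^3).
\]
On $A'$ this follows from \eqref{eq:rec}. On $A$ it follows from coercivity and
$h(t,\lambda)v^1\le H(t,w_\eps,v^1)$. Now $(z_\eps,w_\eps,v^1)$ converges in
$L^1$, $z_\eps$ is bounded, and $H_\infty$ is Lipschitz in $t$. Moreover
$H_\infty(t,1)-h(t,\lambda)\ge c\lambda^{1-q}$ by \eqref{eq:B}. Hence
\begin{equation}
\label{eq:J}
\limsup_{\eps\to0}J_\eps\le\FF(\mu)-c\lambda^{1-q}\mu^+(Z).
\end{equation}

\emph{Step 2: truncation.} Put $g=(w_\eps-\lambda)_+$, $\phi=\Il g$ and
$\tilde u=u_\eps-\phi$. By \eqref{eq:Q}, $\tilde u$ has Caputo derivative
$\tilde w=\min\{w_\eps,\lambda\}$ and derivative
$\tilde v=Q\tilde w=v_\eps-Qg$. The formula for $Q$ shows that
\[
Qg\le0\ \text{ on }A',\qquad \tilde v\ge0\ \text{ on }A .
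\]
Thus $\dot\phi=Qg\le|v_\eps|$. As $\phi\ge0$, both $\sup\phi$ and
$\|\tilde v\|_{L^1(a,T)}$ are bounded by $3\|\mu\|$.

Replacing $(u_\eps,\Il u_\eps)$ by $(\tilde u,\Il\tilde u)$ in $L$ costs at most
$C\int_Ag$. By \eqref{eq:rec},
\[
L(z_\eps,\tilde w,\tilde v)\le
\begin{cases}
L(z_\eps,w_\eps,v_\eps)-h(t,w_\eps)Qg&\text{on }A',\\
C\lambda+h(t,\lambda)(v_\eps-Qg)&\text{on }A.
\end{cases}
\]
We integrate $h(t,\lambda)Qg=h(t,\lambda)\dot\phi$ by parts, using $|h_t|\le C$,
and obtain
\begin{equation}
\label{eq:trunc}
\LL_T(\tilde u)\le J_\eps+C\int_Aw_\eps\,dt-h(b,\lambda)\phi(T)-Y,
\end{equation}
where $Y=\int_{A'}\big(h(t,\lambda)-h(t,w_\eps)\big)|Qg|\,dt\ge0$.

\emph{Step 3: case (i).} For $1\le s\le\lambda$ let $N_s=\{t\le T:w_\eps>s\}$.
Then $|N_s|\le Cs^{-1/\alpha}$, and
\[
\phi(T)+\int_{[a,T]\setminus N_s}|Qg|
=\frac\beta{\Gamma(\alpha)}\int_Ag(r)\int_{(r,\infty)\setminus N_s}
\frac{dt}{(t-r)^{1+\beta}}\,dr\ge cs^{\beta/\alpha}\int_Ag .
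\]
Since $h>0$, $h_w(t,s)\ge cs^{-q}$ and $\beta/\alpha-q\ge-1$, integration in $s$
gives
\[
h(b,\lambda)\phi(T)+Y\ge c\log\lambda\int_Ag .
\]
The restriction of $\tilde u$ to $[a,b]$ is admissible and
$L\ge-c_1|w|-c_2$. So $\FF(\mu)\le\LL_T(\tilde u)+o(1)$ as $\eps\to0$.
Let $G(\lambda)=\int_a^b(w-\lambda)_+\,dt$. From \eqref{eq:J} and
\eqref{eq:trunc}, for almost every $\lambda\ge1$,
\[
c\lambda^{1-q}\mu^+(Z)+c\,G(\lambda)\log\lambda
\le C\big(G(\lambda)-\lambda G'(\lambda)\big).
\]
For each $n$ it follows that $-\lambda G'\ge nG$ for large $\lambda$, so
$G(\lambda)=O(\lambda^{-n})$. Since $-\lambda G'(\lambda)\le2G(\lambda/2)$, the
right side decays faster than any power. Hence $\mu^+(Z)=0$.

\emph{Step 4: case (ii).} We must restore the endpoint value. Continue
$\tilde w$ by the constant $\lambda$ for $t>T$, and put $\tilde v=Q\tilde w$.
The set $\{s<t:\tilde w(s)>\lambda/2\}$ has measure at most
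$t-T+C\lambda^{-1/\alpha}$, so
\[
\tilde v(t)\ge c\lambda\,(t-T+C\lambda^{-1/\alpha})^{-\beta},\qquad t>T .
\]
Hence $\tilde u$ has risen by $\phi(T)\le C$ at some time
$T'\in[T,T+C\lambda^{-1/\alpha}]$. Then $\tilde u(T')=u_\eps(T)\in\TT$.
The cost on $[T,T']$ is at most $C\lambda(T'-T)+h(b,\lambda)\phi(T)$. Also
$\int_Aw_\eps\le C\lambda^{1-1/\alpha}$, by Proposition~\ref{prop:basic}(i).
So \eqref{eq:trunc} gives $\LL_{T'}(\tilde u)\le J_\eps+C\lambda^{1-1/\alpha}$.

Let $\varsigma=(T'-a)/(b-a)$ and $\hat u(t)=\tilde u(a+\varsigma(t-a))$.
Then $\hat u\in E$, and
\begin{align*}
\LL(\hat u)&=\frac1\varsigma\int_a^{T'}L\Big(a+\frac{t-a}\varsigma,\tilde u,
\varsigma^{-\alpha}\Il\tilde u,\varsigma^\alpha\tilde w,\varsigma\tilde v\Big)dt\\
&\le\LL_{T'}(\tilde u)+C(\varsigma-1)\int_a^{T'}(1+|\tilde w|+|\tilde v|)\,dt .
\end{align*}
Here we used \eqref{eq:rec}, \eqref{eq:B} and the bound in (ii). The last
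integral is bounded, and $\varsigma-1\le C(\eps+\lambda^{-1/\alpha})$.
Minimality and \eqref{eq:J} now give
$c\lambda^{1-q}\mu^+(Z)\le C\lambda^{1-1/\alpha}$.
Since $q<1/\alpha$, we conclude by letting $\lambda\to\infty$.
\end{proof}

\subsection{Conditions for a Lagrangian to be Monotone}
\label{ssec:mono}

The following result does not use the additional hypotheses of the two theorems.

\begin{proposition}
\label{prop:mono}
Let $L$ be regular and coercive, and let $\TT=\R^d$. Each of the following
statements implies the next. For $d=1$ they are equivalent.
\begin{enumerate}
\item[(a)] $L$ is monotone.
\item[(b)] $\LL$ is lower semicontinuous on $E$ along uniformly convergent
sequences that are bounded in $W^{1,1}$.
\item[(c)] $H_w\cdot\xi\ge0$ everywhere.
\end{enumerate}
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b). The proof of Proposition~\ref{prop:lsc} applies. When
$\mu_n$ and $\mu$ are absolutely continuous, $H_\infty$ plays no role and the
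paragraph on atoms is not needed.

(b)$\Rightarrow$(c). Fix $z_0=(t_0,x_0,y_0)$ with $a<t_0<b$, and fix $w_0$, $\xi$
and $s,M>0$. There is $u\in E$, with $\dot u\in C_c^\infty(a,b)$, such that
$(z,w,\dot u)(t_0)=(z_0,w_0,M\xi)$. Indeed, the kernels $1$ and
$(t_0-\cdot)^{\pm\alpha}$ on $(a,t_0)$ and the Dirac mass at $t_0$ are linearly
independent.

Divide an interval $I\ni t_0$ into cells $[t_j,t_j+\ell)$. Define $\tau$ by
$s\tau^\alpha=\Gamma(1+\alpha)M\ell$, so that $\tau=o(\ell)$ as $\ell\to0$.
Let $u_\ell\in E$ be given by
\[
\dot u_\ell=\dot u-M\xi\one_I+\frac{s\xi}{\Gamma(\alpha)}
\sum_j(t-t_j)^{-\beta}\one_{(t_j,t_j+\tau)} .
\]
On each cell the perturbation has mean zero and mass $O(\ell)$. So
$u_\ell\to u$ uniformly, with bounded $W^{1,1}$ norm. The potential of the $j$th
step equals $s\xi$ on $(t_j,t_j+\tau)$ and has modulus at most $s|\xi|$
elsewhere. The rest of the perturbation contributes $O(\ell^\beta)$ on the $j$th
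cell. Thus $\Dl u_\ell-w$ is bounded, tends to zero in $L^1$, and tends to $s\xi$
uniformly on the steps. By (b) and \eqref{eq:rec},
\[
\int_IL(z,w,\dot u)\,dt\le\int_I\big(L(z,w,\dot u-M\xi)+MH(z,w+s\xi,\xi)\big)\,dt .
\]
Shrink $I$ to $t_0$, divide by $M$, and let $M\to\infty$. We get
$H(z_0,w_0,\xi)\le H(z_0,w_0+s\xi,\xi)$, which gives (c).

(c)$\Rightarrow$(a) for $d=1$. By symmetry let $0\le p\le H(z_0,w_0,1)$. The
function $\Phi'(w)=\min\{p,H(z_0,w,1)\}$ is nondecreasing, nonnegative and
bounded. It is Lipschitz because $|H_w|\le CH$, and it satisfies
\eqref{eq:calib}.
\end{proof}

\section{Illustrative Examples}
\label{sec:ex}

\subsection{A System}

We replace the term $|\dot u|^2$ in the example of \cite{BOT} by one of linear
growth. Let $A\ge1$ be any $C^1$ function of $z$, and let
\[
L=A(z)\Big(2\sqrt{1+|\xi|^2+(w\cdot\xi)_+^2}+\frac{w\cdot\xi}{\sqrt{1+|w|^2}}\Big)
+|x|^2+|y|^2+|w|^2 .
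\]
This Lagrangian is regular, $L\ge H\ge|\xi|$, and
$H_w\cdot\xi\ge|\xi|^2(1+|w|^2)^{-3/2}$. The vectors $p$ in
Definition~\ref{def:mono} are those of the form
\[
A(z_0)\Big(e+sw_0+\frac{w_0}{\sqrt{1+|w_0|^2}}\Big),\qquad s\ge0,\quad|e|^2+s^2\le4 .
\]
Let $\Pi$ be the projection onto the ball $\{|w|\le|w_0|\}$. It is the gradient
of a convex function, and
$\nabla\Phi(w)=A(z_0)\big(e+s\Pi(w)+w/\sqrt{1+|w|^2}\big)$ satisfies
\eqref{eq:calib}. By Theorem~\ref{thm:A}, a minimizer exists in $W^{1,1}$ for all
$d$, all $\alpha$ and all endpoint data.

\subsection{A Perturbation of Arc Length}

For $q>1$ put
\begin{equation}
\label{eq:g}
g(w)=\int_0^w(1+s^2)^{-q/2}ds,\qquad g_\infty=g(+\infty)<\infty .
\end{equation}
Let $V\ge0$ be smooth and bounded, with $V(0)=1$ and $V(1)=0$. On $[0,1]$, with
$u_0=0$ and $\TT=\R$, consider
\[
L=2\sqrt{1+\xi^2}+\kappa\,g(w)\,\xi+5V(x),\qquad
|\kappa|\le1/g_\infty,\quad 1<q<1/\alpha .
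\]
Here $|\xi|\le L\le C(1+|\xi|)$. For $\kappa<0$ the functional is not lower
semicontinuous, by Proposition~\ref{prop:mono}. For $\kappa=0$ there is no
minimizer in $W^{1,1}$. Indeed, along a minimizer
$5V(u)+2(1+\dot u^2)^{-1/2}$ would be constant, by the DuBois-Reymond condition.
Then $5V(u)\ge3$ and $\LL(u)\ge5$, whereas a steep rise to $1$ shows that
$\inf\LL\le4$. For every $\kappa>0$ in the above range, however small,
Theorem~\ref{thm:B} gives a minimizer in $W^{1,1}$. It also gives one for any
prescribed value of $u(1)$.

\subsection{Sharpness of the Exponent}

\begin{theorem}
\label{thm:sharp}
Let $q>1/\alpha$, $d=1$, $[a,b]=[-1,1]$, $u_0=0$ and $\TT=\R$. There is a regular
coercive Lagrangian satisfying \eqref{eq:B} for which $\LL$ has no minimizer
in $E$.
\end{theorem}

\begin{proof}
Put $\gamma=q-1$, so that $\alpha\gamma>\beta$. Choose $\vartheta$ with
$\beta<\vartheta<\min\{1,\alpha\gamma\}$, and put
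$\eta=\alpha-\vartheta/\gamma>0$. Let $\psi(t)=|t|^\vartheta-1$ and
$f=-\Ir\dot\psi$. Since $\dot\psi\in L^r$ for some $r>1/\alpha$, the function $f$
is continuous. As $I_+^\beta f=\psi$, we have $\int f\,\Dl u=\int\psi\dot u$.

Let $V$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1]$ and to $0$ on
$[2,\infty)$. Let $\chi\ge0$ be continuous and supported in $[1/2,1]$. With $g$
from \eqref{eq:g} and $0<\eps\le\min\{1,1/g_\infty\}$, set
\[
L=M|\xi|+\eps g(w)\xi+f(t)w+\chi(t)V(x).
\]
For a large $M\ge2$, independent of $\eps$, this Lagrangian is regular and
coercive and satisfies \eqref{eq:B}. The integral of its first three terms is
$\int(M|\dot u|+\eps g(w)\dot u+\psi\dot u)\,dt$, with nonnegative integrand.
We take $\int\chi$ so large that any minimizer has $\max u\ge1$; compare with a
fixed function that equals $2$ on $[1/2,1]$. We show that no minimizer exists
when $\eps$ is small. The constants $c,C$ below depend only on
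$\alpha,q,\vartheta$.

Suppose that $u\in E$ is a minimizer, and let $\bar u(t)=\max_{s\le t}u(s)$.
Extend both functions by zero to the left. For almost every $t$,
\[
\Dl u(t)=\frac\alpha{\Gamma(\beta)}\int_{-\infty}^t
\frac{u(t)-u(s)}{(t-s)^{1+\alpha}}\,ds .
\]
So almost everywhere on $\{u=\bar u\}$ we have $\Dl u\ge\Dl\bar u$ and
$\dot u=\dot{\bar u}\ge0$. Elsewhere $\dot{\bar u}=0$. Hence
$\LL(\bar u)\le\LL(u)$, and we may assume that $u$ is nondecreasing with
$u(1)\ge1$. Put $e=g_\infty-g$. This function is positive and decreasing, with
$e(w)\le Cw^{-\gamma}$ for $w>0$. For nondecreasing functions,
\begin{equation}
\label{eq:three}
\LL(u)=(M-1+\eps g_\infty)u(1)+\int_{-1}^1\big(|t|^\vartheta-\eps e(w)\big)\,du
+\int_{-1}^1\chi V(u)\,dt .
\end{equation}

Our competitors are prescribed on $[-1,0]$, rise linearly to $u(1)$ on
$[0,\delta]$, and are constant afterwards. The first term of \eqref{eq:three} is
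unchanged and the third does not increase. The final rise contributes at most
$\delta^\vartheta u(1)$ to the second, and we let $\delta\to0$.

Call $t$ \emph{bad} if $\eps e(w(t))>|t|^\vartheta/2$. At a bad point,
$w(t)\le C\eps^{1/\gamma}|t|^{-\vartheta/\gamma}$. We shall use repeatedly that
\begin{equation}
\label{eq:wlow}
w(t)\ge c\,(t-s)^{-\alpha}\big(u(t)-u(s)\big),\qquad s<t .
\end{equation}

\emph{Case 1: $u(0)\le1/20$.} Choose $t_1>0$ with $u(t_1)=1/10$. For $t\ge t_1$
we have $w(t)\ge ct^{-\alpha}$, so $t$ is not bad if $\eps$ is small. Use the
competitor $u(\cdot+t_1)-u(t_1-1)$ on $[-1,0]$. Its Caputo derivative at $t-t_1$
is at most $w(t)$. Hence
\[
\int_{-1}^1\big(|t|^\vartheta-\eps e(w)\big)\,du\le
\int_{t_1-1}^{t_1}\big(t_1^\vartheta+|t|^\vartheta-\eps e(w)\big)\,du .
\]
The last integrand is nonnegative on $[-1,t_1-1]$, because there
$t_1^\vartheta+|t|^\vartheta\ge1\ge\eps e(w)$. So the integral may be extended to
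$[-1,t_1]$. This leads to the contradiction
\[
\tfrac9{20}t_1^\vartheta\le\int_{t_1}^1\big(t^\vartheta-\eps e(w)\big)\,du
\le t_1^\vartheta u(t_1)=\tfrac1{10}t_1^\vartheta .
\]

\emph{Case 2: $u(0)>1/20$.} Let $I_j=[-2^{-j},-2^{-j-1}]$, $j\ge0$, and
$c_\eta=(1-2^{-\eta})/40$. Since $u$ is continuous at $0$, there is a least $n$
such that $u$ rises by at least $c_\eta2^{-n\eta}$ on $I_n$. Then
$u(0)-u(-2^{-n})\ge1/40$. Let $t_1\in I_n$ divide the rise on $I_n$ into two
equal parts. The competitor $u(\min\{t,t_1\})$ on $[-1,0]$ gives
\begin{equation}
\label{eq:tail}
\int_{t_1}^1\big(|t|^\vartheta-\eps e(w)\big)\,du\le0 .
\end{equation}
We draw three consequences of \eqref{eq:wlow}. First, $w\ge ct^{-\alpha}$ for
$t\ge2^{-n}$, so these points are not bad. Second,
$w\ge c2^{n(\alpha-\eta)}$ on $[t_1,2^{-n}]$, so $e(w)\le C2^{-n\vartheta}$ there.
Third, if $I=\pm I_j$ and $t\in I$ is bad, then
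$u(t)-u(\min I)\le C2^{-j\eta}$. Hence the bad points of $[-2^{-n},2^{-n}]$ have
$du$-measure at most $C2^{-n\eta}$. The left side of \eqref{eq:tail} is therefore
at least
\[
\frac12\int_{t_1}^1|t|^\vartheta\,du-C\eps\,2^{-n(\vartheta+\eta)}
\ge(c-C\eps)\,2^{-n(\vartheta+\eta)} .
\]
For small $\eps$ this is positive, which contradicts \eqref{eq:tail}.
\end{proof}

The Lagrangian just constructed is not differentiable in $t$. It shows that
Theorem~\ref{thm:B}(i) is sharp under the stated hypotheses. We do not claim that
the range in Theorem~\ref{thm:B}(ii) is optimal, and we do not know whether
Theorem~\ref{thm:B} extends to systems.

\end{document}
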